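# NONPARAMETRIC ESTIMATION OF AVERAGES OF CONVEX HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $y=f(x)+\varepsilon$, where $x\in\mathbb R^s$ and $f$ is an average of convex functions that are homogeneous of known degree, as when $f$ is the mean profit function of heterogeneous firms. The individual functions belong to a known family and are uniformly bounded and Lipschitz on a box of relative prices. Their distribution is unrestricted. Assume random sampling and suitably scaled sub-Gaussian errors. For a finite-dimensional family we show that least squares has mean squared error $O(n^{-(s+2)/(2s+1)})$, up to a logarithmic factor. If relative prices have a density bounded away from zero, the gradient of $f$ can be estimated with integrated mean squared error $O((\log n/n)^{1/3})$. Neither exponent depends on the dimension of the family, and the second does not depend on $s$. For $s\ge3$ both rates, including their logarithms, are optimal in the worst case over families. We also obtain rates for infinite-dimensional families, with matching lower bounds on explicit ranges of the entropy exponent.

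## 1. INTRODUCTION

A basic question in microeconometrics is how much the shape restrictions of economic theory are worth in estimation. Tripathi and Kim (2003) show that homogeneity removes one dimension. With $s$ regressors and a twice differentiable conditional mean $f$, their local linear estimators have asymptotic mean squared error (*mse*) of order $n^{-4/(s+3)}$ for $f$ and $n^{-2/(s+3)}$ for its gradient. With ten goods these exponents are only 0.31 and 0.15.

They close by asking for estimators that also impose monotonicity and convexity. For convex linearly homogeneous $f$, however, the minimax rate is again $n^{-4/(s+3)}$ (Guntuboyina, 2012), and least squares fails to attain it when $s\ge6$ (Kur, Rakhlin, and Guntuboyina, 2020). See Kur and Putterman (2022) for computable convex regression estimators.

In this paper we use a different piece of information, which appears in Example 4.2 of Tripathi and Kim and goes back to McFadden (1984). A firm of unobserved type $u$ earns $y=f^*(x;u)$, where $u$ is independent of the prices $x$, so that
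$$f(x)=\int f^*(x;u)\,dF(u).\tag{1}$$
An economist may be prepared to say something about a single firm, for instance that it picks the best of a few techniques, while knowing nothing about $F$. Then $f$ remains infinite-dimensional and need not be differentiable. How well can one estimate $f$ and its gradient, which by Hotelling's lemma is mean net supply?

Table 1 gives the answer in terms of $d=s-1$ and the metric entropy $H(\eta)$ of the family of individual functions. The family is assumed to be known, and its members convex, uniformly bounded, and uniformly Lipschitz on a box of relative prices. Sampling is random, with sub-Gaussian errors. The last column also needs a density of relative prices that is bounded away from zero.

**Table 1.** Upper bounds on the order of the integrated *mse*

| Bound on $H(\eta)$ | Function | Gradient |
|---|---|---|
| $V\log(e/\eta)$ | $(V\log n)^{\frac d{2d+3}}\,n^{-\frac{d+3}{2d+3}}$ | $(V\log n/n)^{1/3}$ |
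| $V\eta^{-\gamma}$, $0<\gamma<1$ | $n^{-\frac{d+3-\gamma}{2d+3-\gamma}}$ | $n^{-\frac1{3+\gamma}}$ |
| $V\eta^{-\gamma}$, $1<\gamma<2$ | $n^{-\frac{d+4-2\gamma}{2d+4-2\gamma}}$ | $n^{-\frac1{3+\gamma}}$ |

For large enough $V$, the first row is optimal in the worst case over families when $s\ge3$, and every entry is when $s\ge6$. Section 5 gives the ranges for smaller $s$. With ten goods the exponents in the first row are 0.57 and 0.33. The middle column is attained by least squares, which needs no bandwidth and inherits homogeneity, convexity, and monotonicity from the firms.

Two lines of earlier work are closest. The first concerns firms that either run one fixed activity or shut down (Houthakker, 1955; Hildenbrand, 1981). Then $f$ is the support function of a zonoid, or a shallow ReLU network with positive weights. Bourgain, Lindenstrauss, and Milman (1989), Matoušek (1996), and Siegel (2023) develop the approximation theory. The exponent $(d+3)/(2d+3)$ is known in this setting; see Gardner, Kiderlen, and Milanfar (2006) and Parhi and Nowak (2023).

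The second line bounds the entropy of general convex hulls. For a $V$-dimensional family, Ball and Pajor (1990) yield the *mse* exponent $(V+2)/(2V+2)$, and Siegel and Xu (2024) improve it for smoothly parameterized families. These exponents fall to $1/2$ as $V$ grows. For $0<\gamma<2$, the bounds of Carl, Kyrezi, and Pajor (1999) give the exponent $1/2$ itself. We show that convexity of the individual functions removes $V$ from the exponent and gains a power of $n$ for every $\gamma<2$. To our knowledge these results, the elbow at $\gamma=1$, and the gradient rates are new.

Section 2 states the assumptions. Sections 3 and 4 treat the function and its gradient, and Section 5 gives lower bounds. Section 6 discusses weighting and the cases left open, and Section 7 concludes. Proofs are in the Appendixes.

We write $w=(x_1/x_s,\dots,x_{s-1}/x_s)'$ for relative prices and $S=[0,1]^d$, where $d\ge1$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the Lebesgue $L^p$ norm on $S$. The set $\mathcal C$ consists of all convex $g:S\to[-1,1]$ with $|g(w)-g(w')|\le|w-w'|$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $s$ and may change from line to line.

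## 2. THE SETUP

A function that is homogeneous of degree $r$ can be written as $x_s^rg(w)$. We describe a firm by its $g$, which lies in a known nonempty family $\mathcal G\subset\mathcal C$ that is closed in the supremum norm.¹ For a Borel distribution $F$ on $\mathcal G$, let $g_F=\int g\,dF(g)$. The set $\mathcal M$ of all such averages is a compact convex subset of $\mathcal C$.

**Assumption 2.1.**

(i) $y_j=x_{s,j}^rg_0(w_j)+\varepsilon_j$ for $j=1,\dots,n$, where $r$ is known, $x_{s,j}>0$, and $w_j\in S$.

(ii) Given the regressors $X$, the errors are independent, and there are $\sigma_j>0$ such that $\mathbb E(e^{t\varepsilon_j}|X)\le e^{t^2\sigma_j^2/2}$ for all real $t$.

**Assumption 2.2.** The observations are i.i.d., $g_0\in\mathcal M$, and $\sigma_j\le\sigma x_{s,j}^r$ for a constant $\sigma$.

By Hoeffding's lemma, a random sample from the model behind (1) satisfies both assumptions with $\sigma=1$. Assumption 2.1 alone allows fixed regressors, homoskedastic measurement error, and a misspecified family.

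Let $N(\eta)$ be the size of a smallest subset of $\mathcal G$ that approximates every member to within $\eta$ in the supremum norm. We call such a subset a minimal $\eta$-net and put $H(\eta)=1+\log N(\eta)$. The family has *type* 0 if $H(\eta)\le V\log(e/\eta)$ on $(0,1]$. It has *type* $\gamma>0$ if $H(\eta)\le V\eta^{-\gamma}$ on $(0,1]$. All of $\mathcal C$ has type $d/2$ (Bronshtein, 1976), so only $\gamma<d/2$ is a restriction.

**Example 2.1.** Each firm has at most $q$ production plans of its own and selects the most profitable one. The family $\mathcal G_q$ consists of the members of $\mathcal C$ that are maxima of at most $q$ affine functions. It has type 0 with $V=Cq$. More generally, any family that depends in a Lipschitz way on a bounded finite-dimensional parameter has type 0.

**Example 2.2.** Each firm selects the best of $q$ techniques. The profit function of a technique can be any member of $\mathcal C$ in a fixed Hölder ball of smoothness $\beta$. No functional form is imposed. This family has type $d/\beta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

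## 3. ESTIMATING THE FUNCTION

Given positive weights $\delta_j$, which may depend on the regressors, let $\hat f(x)=x_s^r\hat g(w)$, where²
$$\hat g\in\operatorname*{argmin}_{g\in\mathcal M}\sum_{j=1}^n\delta_j\{y_j-x_{s,j}^rg(w_j)\}^2.\tag{2}$$
In the terminology of Tripathi and Kim, $\delta_j=1$ gives a "projection based" estimator and $\delta_j=x_{s,j}^{-2r}$ a "direct" one. Because $\hat f$ is an average over firms, it has every property of the individual functions that averaging preserves.

The idea behind the analysis is as follows. Interpolate $g_F$ linearly between about $k^d$ points, placed so that the error is of order $k^{-2}$, and apply the same interpolation rule to every firm. Each firm's error is nonnegative by convexity and of order at most $k^{-1}$ by the Lipschitz condition. These errors average to the error for $g_F$ and cannot cancel. Their mean square across firms is therefore of order $k^{-3}$, whatever $F$ may be. Estimation thus splits into a problem with $k^d$ parameters and a small remainder, and only the remainder involves $H$.

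To state the result, define for integers $k\ge1$
$$W(k)=\frac1k\Big(\int_{k^{-2}}^{k^{-1}}H(\eta)\,d\eta\Big)^{1/2}+\int_0^{k^{-2}}\sqrt{H(\eta)}\,d\eta,\qquad \Gamma(\tau)=\inf_{k\ge1}\{\tau^2k^d+\tau W(k)\}.$$
Also let $q_j=\delta_jx_{s,j}^{2r}/\sum_l\delta_lx_{s,l}^{2r}$ and $\|v\|_Q^2=\sum_jq_jv^2(w_j)$.

**THEOREM 3.1.** *(i) Under Assumption 2.1, for arbitrary regressors,*
$$\mathbb E\big(\|\hat g-g_0\|_Q^2\,\big|\,X\big)\le\min_{g\in\mathcal M}\|g-g_0\|_Q^2+C\,\Gamma(\tau),\qquad\text{where }\ \tau^2=\frac{\max_j\delta_j\sigma_j^2}{\sum_j\delta_jx_{s,j}^{2r}}.$$

*(ii) Let Assumption 2.2 also hold, and let $P$ be the distribution of $w$. Then the direct estimator satisfies*
$$\mathbb E\int(\hat g-g_0)^2\,dP\le C(1+\sigma)^2\,\Gamma(n^{-1/2}).$$

No condition is placed on $P$. The middle column of Table 1 follows by evaluating $\Gamma$.

**COROLLARY 3.1.** *Let $n\ge3$. If $\mathcal G$ has type 0 and $V\le n$, then*
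$$\Gamma(n^{-1/2})\le C(V\log n)^{d/(2d+3)}\,n^{-(d+3)/(2d+3)}.$$
*If $\mathcal G$ has type $\gamma\in(0,2)$ with $\gamma\neq1$, then*
$$\Gamma(n^{-1/2})\le C_{s,\gamma,V}\,n^{-(d+\alpha)/(2d+\alpha)},\qquad\text{where }\ \alpha=\min(3-\gamma,\,4-2\gamma).$$
*For $\gamma=1$ this bound holds with the additional factor $(\log n)^{d/(2d+2)}$.*

## 4. ESTIMATING THE GRADIENT

Almost everywhere, $\nabla f(x)=x_s^{r-1}\big(\nabla g_0(w)',\ rg_0(w)-w'\nabla g_0(w)\big)'$. It is therefore enough to estimate $g_0$ and $\nabla g_0$ together. We use a second estimator for this purpose.

Fix $\eta\in(0,1/4]$. With $e_l$ the $l$th unit vector, let $D_lg(w)=\{g(w+\eta e_l)-g(w)\}/\eta$ if $w+\eta e_l\in S$, and zero otherwise. Put $A=\sum_{l=1}^dD_l^*D_l$, where $D_l^*$ is the adjoint in $L^2(S)$. Take a minimal $\eta$-net $g_1,\dots,g_N$ of $\mathcal G$, and set $\varphi_0=1$ and $\varphi_i=Ag_i$ for $i\ge1$.

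For $i\geq1$, the integral $\int\varphi_ig_0$ approximates the inner product of $\nabla g_i$ and $\nabla g_0$. It is linear in $g_0$, so it can be estimated by a weighted sum of the observations. For $i=0,\dots,N$, let $a^{(i)}\in\mathbb R^n$ minimize
$$L_i(a)=\max_{1\le l\le N}\Big|\sum_ja_jg_l(w_j)-\int\varphi_ig_l\Big|+\eta\sum_j|a_j|+\sqrt{H(\eta)}\,|a|,$$
and put $\hat\theta_i=\sum_ja_j^{(i)}y_j/x_{s,j}^r$. The estimator is
$$\check g\in\operatorname*{argmin}_{g\in\operatorname{conv}\{g_1,\dots,g_N\}}\ \max_{0\le i\le N}\Big|\hat\theta_i-\int\varphi_ig\Big|.\tag{3}$$

Both steps are finite convex programs, and neither uses $\sigma$ or the density of $w$. The first step uses balancing weights, as in Hirshberg and Wager (2021). The second is a minimum distance step in the spirit of Yatracos (1985).

**THEOREM 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $w$ have a density $h\ge h_0>0$ on $S$. Then*
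$$\mathbb E\big\{\|\nabla\check g-\nabla g_0\|_2^2+\|\check g-g_0\|_2^2\big\}\le C_{s,\sigma,h_0}\Big\{\eta+\sqrt{\frac{H(\eta)}{n\eta}}\Big\}.$$
*For large $n$, the right side is of order $\eta$ if we take $\eta=(V\log n/n)^{1/3}$ for a family of type 0, or $\eta=n^{-1/(3+\gamma)}$ for a family of any type $\gamma>0$.*

For a given entropy function, the number of goods enters only through the constant.

## 5. LOWER BOUNDS

We prove the lower bounds in the structural model itself, so they also apply to estimators that use the whole conditional distribution of profit. Let the $x_j$ be i.i.d. with a known distribution under which $w_j$ is uniform on $S$. Let $y_j=x_{s,j}^rG_j(w_j)$, where the $G_j$ are drawn from $F$ independently of each other and of the regressors. Define
$$R_n(\mathcal G)=\inf_T\sup_F\mathbb E\|T-g_F\|_2^2,\qquad R_n'(\mathcal G)=\inf_T\sup_F\mathbb E\|T-\nabla g_F\|_2^2,$$
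where $T$ ranges over all estimators and $F$ over all distributions on $\mathcal G$. Theorems 3.1 and 4.1 apply to this experiment.

**THEOREM 5.1.** *Let $s\ge3$. In each statement the family does not depend on $n$, and the bounds hold for all sufficiently large $n$.*

*(i) For every $V\ge V_0(s)$ there is a family of type 0 with constant $V$ such that*
$$R_n\ge c\,(V\log n)^{d/(2d+3)}\,n^{-(d+3)/(2d+3)}\qquad\text{and}\qquad R_n'\ge c\,(V\log n/n)^{1/3}.$$

*(ii) For $0<\gamma\le(d-1)/2$ there is a family of type $\gamma$ such that*
$$R_n\ge c\,n^{-(d+3-\gamma)/(2d+3-\gamma)}\qquad\text{and}\qquad R_n'\ge c\,n^{-1/(3+\gamma)}.$$

*(iii) For $0<\gamma\le d/2$ there is a family of type $\gamma$ such that*
$$R_n\ge c\,n^{-(d+4-2\gamma)/(2d+4-2\gamma)}.$$

For type 0, both upper bounds thus have the correct dependence on $n$ and $V$, including the logarithm. For $s\ge4$, the least squares bound is sharp for every $\gamma\in(0,2)$ with $\gamma\le d/2$ and $\gamma\ne1$. For $s=3$ it is sharp for $\gamma\le1/2$. The gradient bound is sharp whenever $\gamma\le(d-1)/2$.

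The constructions explain the elbow. In (ii), each firm has one sharp, slightly perturbed switch of technique. In (iii), each firm has small ripples over the whole price range. The first kind of population is harder when $\gamma<1$, and the second when $\gamma>1$.

These families are designed to be difficult. But ordinary activity analysis already produces the exponents in (i).

**THEOREM 5.2.** *Let $s\ge3$ and $q\ge2$. For all sufficiently large $n$,*
$$R_n(\mathcal G_q)\ge c\,n^{-(d+3)/(2d+3)}\qquad\text{and}\qquad R_n'(\mathcal G_q)\ge c\,n^{-1/3}.$$

Hence the minimax exponents for $\mathcal G_q$ are the same for every fixed $q\ge2$, and no family of type 0 has smaller ones.

## 6. DISCUSSION

Tripathi and Kim raise two practical issues, the choice of weights and the choice of numeraire. In Theorem 3.1,
$$\tau^{-2}\le\sum_jx_{s,j}^{2r}/\sigma_j^2,$$
with equality when $\delta_j$ is proportional to $\sigma_j^{-2}$. The bound therefore favors the projection based estimator when $\sigma_j$ is constant, and the direct estimator when $\sigma_j$ is proportional to $x_{s,j}^r$. This agrees with their ranking of asymptotic variances, although here only risk bounds are compared.

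As for the numeraire, (2) minimizes $\sum_j\delta_j\{y_j-f(x_j)\}^2$ over the functions in (1). For given weights, the set of solutions does not depend on which good is used to normalize prices.

Several cases are not settled here. For $R_n$, a logarithmic gap remains at $\gamma=1$, and a polynomial gap remains when $s=3$ and $1/2<\gamma<1$. Corollary 3.1 does not cover $\gamma\ge2$. We do not claim that Theorem 4.1 is sharp when $\gamma>(d-1)/2$, or that the logarithms are needed for $\mathcal G_q$. All bounds concern average rather than pointwise error. Finally, computing the estimators may be expensive when the family is large.

## 7. CONCLUSION

Restrictions on individual firms can be worth much more than the shape restrictions they imply for the conditional mean. Under the assumptions above, any finite-dimensional model of a firm with a convex profit function gives an *mse* exponent of at least $(s+2)/(2s+1)$ for mean profit and at least $1/3$ for mean net supply. This holds however many parameters the firm has and however they are distributed. Enriching the parametric model of the firm therefore affects these guarantees only through their constants.

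## NOTES

1. Any box of relative prices can be mapped to $S$ by a linear change of $x$ that fixes $x_s$. Other uniform bounds on the functions and their Lipschitz constants amount to rescaling $y$. For concave functions, such as cost functions, replace $y$ by $-y$.

2. Here and in Section 4, any measurable choice of minimizer may be used.

## REFERENCES

Ball, K. & A. Pajor (1990) The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, pp. 25–32. Cambridge University Press.

Bourgain, J., J. Lindenstrauss, & V. Milman (1989) Approximation of zonoids by zonotopes. *Acta Mathematica* 162, 73–141.

Bronshtein, E.M. (1976) ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 393–398.

Bronshtein, E.M. & L.D. Ivanov (1975) The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 852–853.

Candès, E.J. & D.L. Donoho (2004) New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Communications on Pure and Applied Mathematics* 57, 219–266.

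Carl, B., I. Kyrezi, & A. Pajor (1999) Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society* 60, 871–896.

Chazal, F., D. Cohen-Steiner, & Q. Mérigot (2010) Boundary measures for geometric inference. *Foundations of Computational Mathematics* 10, 221–240.

Gardner, R.J., M. Kiderlen, & P. Milanfar (2006) Convergence of algorithms for reconstructing convex bodies and directional measures. *Annals of Statistics* 34, 1331–1374.

Guntuboyina, A. (2012) Optimal rates of convergence for convex set estimation from support functions. *Annals of Statistics* 40, 385–411.

Hildenbrand, W. (1981) Short-run production functions based on microdata. *Econometrica* 49, 1095–1125.

Hirshberg, D.A. & S. Wager (2021) Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Houthakker, H.S. (1955) The Pareto distribution and the Cobb–Douglas production function in activity analysis. *Review of Economic Studies* 23, 27–31.

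Kur, G. & E. Putterman (2022) Efficient minimax optimal estimators for multivariate convex regression. arXiv:2205.03368.

Kur, G., A. Rakhlin, & A. Guntuboyina (2020) On suboptimality of least squares with application to estimation of convex bodies. In *Proceedings of the 33rd Conference on Learning Theory*.

Liang, T., A. Rakhlin, & K. Sridharan (2015) Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*.

Matoušek, J. (1996) Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177, 55–73.

McFadden, D.L. (1984) Econometric analysis of qualitative response models. In *Handbook of Econometrics*, vol. II. Elsevier.

Parhi, R. & R.D. Nowak (2023) Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory* 69, 1125–1140.

Siegel, J.W. (2023) Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

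Siegel, J.W. & J. Xu (2024) Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 24, 481–537.

Talagrand, M. (2014) *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tripathi, G. & W. Kim (2003) Nonparametric estimation of homogeneous functions. *Econometric Theory* 19, 640–663.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A.W. & J.A. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer.

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.

## APPENDIX A: TECHNICAL DETAILS—LEAST SQUARES

Fix the regressors and identify a function $v$ with the vector $(\sqrt{q_j}\,v(w_j))_{j\le n}$, whose Euclidean norm is $\|v\|_Q$. Let $\xi$ be standard normal in $\mathbb R^n$. Call a random vector $Y$ *$\tau$-sub-Gaussian* if $\mathbb Ee^{\langle Y,v\rangle}\le e^{\tau^2|v|^2/2}$ for all $v\in\mathbb R^n$. We use two published results.

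**(P1)** For $0<\eta\le1$, the set $\mathcal C$ is covered by at most $\exp(C\eta^{-d/2})$ supremum norm balls of radius $\eta$ with centers in $\mathcal C$ (Bronshtein, 1976).

**(P2)** If $Y$ is $\tau$-sub-Gaussian and $T\subset\mathbb R^n$ is bounded and contains zero, then $\mathbb E\sup_{v\in T}\langle Y,v\rangle^2\le C\tau^2(\mathbb E\sup_{v\in T}\langle\xi,v\rangle)^2$ for an absolute constant $C$ (Talagrand, 2014, Theorems 2.2.27 and 2.4.1).

The first lemma adapts the polytope construction of Bronshtein and Ivanov (1975).

**LEMMA A.1.** *Let $\bar g\in\mathcal C$ and let $k\ge1$ be an integer. There is a set $Z\subset S$ of at most $(3k+1)^d$ points and, for each $w\in S$, a probability vector $(\mu_z(w))_{z\in Z}$ such that the linear operator*
$$\Delta g(w)=\sum_{z\in Z}\mu_z(w)g(z)-g(w)$$
*satisfies $\Delta\bar g\le d/(8k^2)$, and $0\le\Delta g\le\sqrt d/(2k)$ for every $g\in\mathcal C$.*

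**Proof of Lemma A.1.** Let $\phi(w)=\bar g(w)+|w|^2/2$, and let $z(p)$ be the unique maximizer of $p'z-\phi(z)$ over $S$. Because $\bar g$ is 1-Lipschitz, the $l$th coordinate of $z(p)$ is 1 if $p_l\ge2$ and 0 if $p_l\le-1$. Hence truncating the coordinates of $p$ to $[-1,2]$ does not change $z(p)$. So $Z=\{z(p):p\in k^{-1}\mathbb Z^d\}$ has at most $(3k+1)^d$ points.

Given $p\in\mathbb R^d$, let $\bar p$ be a nearest point of $k^{-1}\mathbb Z^d$ and put $z=z(\bar p)$. By strong concavity, every $w\in S$ satisfies
$$\{p'w-\phi(w)\}-\{p'z-\phi(z)\}\le(p-\bar p)'(w-z)-\tfrac12|w-z|^2\le\frac d{8k^2}.$$
Therefore
$$\sup_p\Big[p'w-\max_{z\in Z}\{p'z-\phi(z)\}\Big]\le\phi(w)+\frac d{8k^2}.$$
By linear programming duality, the left side is the minimum of $\sum_z\mu_z\phi(z)$ over probability vectors with $\sum_z\mu_zz=w$. In particular, that program is feasible. Let $\mu(w)$ be a minimizer. Then
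$$\Delta\bar g(w)+\tfrac12\sum_z\mu_z(w)|z-w|^2=\Delta\phi(w)\le\frac d{8k^2}.$$
Jensen's inequality gives $\Delta g\ge0$ for every convex $g$, including $\bar g$. Hence, for $g\in\mathcal C$, we have $\Delta g(w)\le\sum_z\mu_z(w)|z-w|\le\sqrt d/(2k)$. ∎

**LEMMA A.2.** *For $g_*\in\mathcal M$, $t>0$, and every integer $k\ge1$,*
$$\mathbb E\sup\{\langle\xi,g-g_*\rangle:g\in\mathcal M,\ \|g-g_*\|_Q\le t\}\le C\{tk^{d/2}+W(k)\}.$$

**Proof of Lemma A.2.** By (P1), cover $\mathcal C$ with $\exp(Ck^d)$ balls of radius $k^{-2}$. Fix one ball $\mathcal B$, and let $\Delta$ be the operator that Lemma A.1 associates with its center. Because $\|\Delta v\|_\infty\le2\|v\|_\infty$,
$$\int\Delta g(w)\,dF(g)=\Delta g_F(w)\le Ck^{-2}\quad\text{for all }w\in S\text{ whenever }g_F\in\mathcal B.\tag{A.1}$$

*Step 1: the remainder.* Put $\eta_l=2^{-l}/k$ for $l\ge0$. For $g\in\mathcal G$, let $\pi_lg$ be a nearest member of a minimal $\eta_l$-net. Define
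$$b_{-1}=0,\qquad b_l=(\Delta\pi_lg-2\eta_l)_+,\qquad v_l=b_l-b_{l-1}.$$
Then $0\le\Delta g-b_l\le\min(\Delta g,4\eta_l)$ for $l\ge0$. Together with $\Delta g\le C\eta_0$, this gives
$$\Delta g=\sum_{l\ge0}v_l,\qquad|v_l|\le\min(\Delta g,C\eta_l).$$
Summing two geometric series shows that $\sum_l\min(a,C\eta_l)^2/\eta_l\le4Ca$ for every $a\ge0$. Hence
$$\sum_l\|v_l\|_Q^2/\eta_l\le C\sum_jq_j\Delta g(w_j).\tag{A.2}$$

As $g$ ranges over $\mathcal G$, the vector $v_l$ takes at most $e^{2H(\eta_l)}$ values. Let $\zeta_l$ be the maximum of $|\langle\xi,v_l\rangle|/\|v_l\|_Q$ over these values, with $0/0=0$. Then $\mathbb E\zeta_l^2\le CH(\eta_l)$.

Let $I=\{l:\eta_l\ge2k^{-2}\}$. By the Cauchy–Schwarz inequality and (A.2), simultaneously for all $g\in\mathcal G$,
$$|\langle\xi,\Delta g\rangle|\le C\Big(\sum_{l\in I}\eta_l\zeta_l^2\Big)^{1/2}\Big(\sum_jq_j\Delta g(w_j)\Big)^{1/2}+C\sum_{l\notin I}\eta_l\zeta_l.$$
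Integrate with respect to $F$, and apply Jensen's inequality and (A.1). The resulting bound does not depend on $F$, so
$$\mathbb E\sup_{g\in\mathcal M\cap\mathcal B}|\langle\xi,\Delta g\rangle|\le\frac Ck\Big(\sum_{l\in I}\eta_lH(\eta_l)\Big)^{1/2}+C\sum_{l\notin I}\eta_l\sqrt{H(\eta_l)}\le CW(k).\tag{A.3}$$
The last step uses that $H$ is nonincreasing.

*Step 2: the finite-dimensional part.* Let $\Pi$ be the orthogonal projection onto the span of $g_*$ and the functions $\mu_z$. Its rank is at most $Ck^d$, and its range contains $g-g_*+\Delta g$. Thus
$$\langle\xi,g-g_*\rangle=\langle\Pi\xi,g-g_*\rangle-\langle\xi-\Pi\xi,\Delta g\rangle.$$
If $\|g-g_*\|_Q\le t$, the first term is at most $t|\Pi\xi|$, whose mean is at most $Ctk^{d/2}$. Because $\xi-\Pi\xi=\mathbb E(\xi\,|\,\xi-\Pi\xi)$, Jensen's inequality shows that (A.3) remains true with $\xi-\Pi\xi$ in place of $\xi$. This proves the claimed bound for the supremum restricted to $\mathcal B$, whenever the restricted set is nonempty.

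*Step 3: all balls.* Each restricted supremum is a $t$-Lipschitz function of $\xi$. By Gaussian concentration, the expected maximum of $\exp(Ck^d)$ such variables exceeds their largest expectation by at most $Ctk^{d/2}$. ∎

**LEMMA A.3.** *If $Y$ is $\tau$-sub-Gaussian and $g_*\in\mathcal M$, then*
$$\mathbb E\sup_{v\in\mathcal M-g_*}\{2\langle Y,v\rangle-\|v\|_Q^2\}\le C\,\Gamma(\tau).$$

**Proof of Lemma A.3.** Let $U_t$ be the supremum of $|\langle Y,v\rangle|$ over $v\in\mathcal M-g_*$ with $\|v\|_Q\le t$. For such $v$, the expression in braces is at most $2U_t\le t^2+U_t^2/t^2$. If $\|v\|_Q>t$, convexity gives $tv/\|v\|_Q\in\mathcal M-g_*$. The expression is then at most $2\|v\|_QU_t/t-\|v\|_Q^2\le U_t^2/t^2$.

By (P2) and Lemma A.2, the expected supremum is at most
$$t^2+C\tau^2\{k^d+W^2(k)/t^2\}.$$
There is nothing to prove if $W$ is infinite. Otherwise take $t^2=\tau W(k)$ and minimize over $k$. ∎

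**Proof of Theorem 3.1.** (i) The vector with coordinates $Y_j=\sqrt{q_j}\,\varepsilon_j/x_{s,j}^r$ is $\tau$-sub-Gaussian given $X$. Moreover, $\hat g$ is the Euclidean projection of $g_0+Y$ onto the convex set $\mathcal M$. Hence every $g_*\in\mathcal M$ satisfies
$$|g_0+Y-g_*|^2\ge|g_0+Y-\hat g|^2+|\hat g-g_*|^2.$$
Expanding the squares gives
$$\|\hat g-g_0\|_Q^2\le\|g_*-g_0\|_Q^2+2\langle Y,\hat g-g_*\rangle-\|\hat g-g_*\|_Q^2.$$
Choose $g_*$ nearest to $g_0$ and apply Lemma A.3.

(ii) Now $q_j=1/n$ and $\tau\le\sigma/\sqrt n$. Let $P_n$ be the empirical distribution of the $w_j$, and let $v$ range over $\mathcal M-g_0$. We use the symmetrization argument of Liang, Rakhlin, and Sridharan (2015). Write
$$Pv^2-3P_nv^2=2(P-P_n)v^2-Pv^2-P_nv^2.$$
Introducing an independent copy of the sample and independent random signs $\epsilon_j$ gives
$$\mathbb E\sup_v(Pv^2-3P_nv^2)\le2\,\mathbb E\sup_v\frac1n\sum_j\{2\epsilon_jv^2(w_j)-v^2(w_j)\}.$$

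The map $a\mapsto a^2$ is 4-Lipschitz on $[-2,2]$. For any bounded functional $J$, any point $w$, and one random sign $\epsilon$, it follows that
$$\begin{aligned}\mathbb E\sup_v\{J(v)+\epsilon v^2(w)\}&\le\tfrac12\sup_{v,\tilde v}\{J(v)+J(\tilde v)+4|v(w)-\tilde v(w)|\}\\&=\mathbb E\sup_v\{J(v)+4\epsilon v(w)\}.\end{aligned}$$
Applying this to one sign at a time replaces $2\epsilon_jv^2(w_j)$ by $8\epsilon_jv(w_j)$. Lemma A.3 with $Y_j=4\epsilon_j/\sqrt n$ then gives
$$\mathbb E\sup_v(Pv^2-3P_nv^2)\le C\,\Gamma(4/\sqrt n).$$
Combine this with (i), using that $\Gamma$ is nondecreasing and that $\Gamma(a\tau)\le a^2\Gamma(\tau)$ for $a\ge1$. ∎

**Proof of Corollary 3.1.** For type 0, $W(k)\le Ck^{-3/2}\sqrt{V\log(ek)}$. Take $k=\lceil(nV\log n)^{1/(2d+3)}\rceil$, for which $\log(ek)\le C\log n$.

For type $\gamma\ne1$, integration gives $W(k)\le C_{\gamma,V}k^{-\alpha/2}$. Take $k=\lceil n^{1/(2d+\alpha)}\rceil$.

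For $\gamma=1$, $W(k)\le C_Vk^{-1}\sqrt{\log(ek)}$. Take $k=\lceil(n\log n)^{1/(2d+2)}\rceil$. ∎

## APPENDIX B: TECHNICAL DETAILS—GRADIENT ESTIMATOR

The next lemma uses the fact that the partial derivatives of a convex function are monotone along coordinate lines. See Chazal, Cohen-Steiner, and Mérigot (2010) for related stability estimates.

**LEMMA B.1.** *For $g\in\mathcal C$,*
$$\|Ag\|_\infty\le2d/\eta,\qquad\|Ag\|_1\le4d,\qquad\sum_l\|\partial_lg-D_lg\|_2^2\le5d\eta.$$

**Proof of Lemma B.1.** Fix all coordinates except the $l$th, which we call $t$. On $[0,1-\eta]$, the function $u=D_lg$ is nondecreasing and bounded by one in absolute value. Also,
$$D_l^*u(t)=\eta^{-1}\big[u(t-\eta)1\{t\ge\eta\}-u(t)1\{t\le1-\eta\}\big].$$
Hence $|D_l^*u|\le2/\eta$. Each end interval of length $\eta$ contributes at most one to $\int|D_l^*u|$. On $[\eta,1-\eta]$, the function $D_l^*u$ has constant sign, so the integral telescopes and is at most two.

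Almost everywhere on $[0,1-\eta]$,
$$0\le D_lg(t)-\partial_lg(t)\le\partial_lg(t+\eta)-\partial_lg(t).$$
The right side is at most two and has integral at most $2\eta$. This interval therefore contributes at most $4\eta$ to the squared error, and $(1-\eta,1]$ contributes at most $\eta$. Integrate over the other coordinates and sum over $l$. ∎

**Proof of Theorem 4.1.** In this proof constants may also depend on $\sigma$ and $h_0$. Put $\kappa^2=H(\eta)/(n\eta)$. Because the loss is bounded, we may assume that $\kappa\le1$.

Write $g_0=g_F$. Replacing each firm by a nearest member of the net gives $g_*\in\operatorname{conv}\{g_1,\dots,g_N\}$ with $\|g_*-g_0\|_\infty\le\eta$. Let $E=\max_i|\hat\theta_i-\int\varphi_ig_*|$.

*Step 1: bounding $E$.* We have
$$\hat\theta_i-\int\varphi_ig_*=\Big\{\sum_ja_j^{(i)}g_*(w_j)-\int\varphi_ig_*\Big\}+\sum_ja_j^{(i)}(g_0-g_*)(w_j)+\sum_ja_j^{(i)}\frac{\varepsilon_j}{x_{s,j}^r}.$$
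The first two terms are bounded in absolute value by the first two terms of $L_i(a^{(i)})$. The weights depend only on the regressors, so the sub-Gaussian maximal inequality applies to the third term. Hence
$$\mathbb E(E|X)\le C\max_iL_i(a^{(i)}).$$

To bound the right side, compare $a^{(i)}$ with the weights $a_j=u_i(w_j)/n$, where $u_i=\varphi_i/h$. By Lemma B.1,
$$|u_i|\le C/\eta,\qquad P|u_i|\le C,\qquad Pu_i^2\le C/\eta.$$
Moreover, $P(u_ig_l)=\int\varphi_ig_l$.

For $M$ functions $u$ with $|u|\le b$ and $Pu^2\le b$, Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33) states that
$$\mathbb E\max|(P_n-P)u|\le C\Big\{\sqrt{b\log(1+M)/n}+b\log(1+M)/n\Big\}.$$
Applying it to the functions $u_ig_l$ and $|u_i|$ gives
$$\mathbb E\max_{i,l}|(P_n-P)(u_ig_l)|\le C\kappa,\qquad\mathbb E\max_iP_n|u_i|\le C.$$
The comparison weights satisfy $\sum_j|a_j|=P_n|u_i|$ and $H(\eta)|a|^2\le C\kappa^2P_n|u_i|$. Therefore
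$$\mathbb EE\le C(\kappa+\eta).\tag{B.1}$$

*Step 2: bounding the loss.* Let $v=\check g-g_*$. By (3), $|\int\varphi_iv|\le2E$ for all $i$. Because $v=\sum_{i\ge1}c_ig_i$ with $\sum_i|c_i|\le2$,
$$\sum_l\|D_lv\|_2^2=\int(Av)v=\sum_{i\ge1}c_i\int\varphi_iv\le4E.$$
By Lemma B.1,
$$\sum_l\|D_l(g_*-g_0)\|_2^2\le\|A(g_*-g_0)\|_1\,\|g_*-g_0\|_\infty\le8d\eta.$$
Applying the last bound of that lemma to $\check g$ and to $g_0$ now gives
$$\|\nabla\check g-\nabla g_0\|_2^2\le C(E+\eta).$$
The case $i=0$ gives $|\int(\check g-g_0)|\le\min(2,\,2E+\eta)$. Poincaré's inequality on $S$ then yields $\|\check g-g_0\|_2^2\le C(E+\eta)$. The result follows from (B.1). ∎

## APPENDIX C: TECHNICAL DETAILS—LOWER BOUNDS

Throughout, $d\ge2$. Fix a smooth symmetric density $K$ supported in $[-1/2,1/2]$. Let $\mathcal E\subset\mathcal C$ consist of functions bounded by $1/2$ in absolute value. Define $\mathcal E^+\subset\mathcal C$ as the closure of
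$$\{g+a:g\in\mathcal E,\ |a|\le1/2\}\cup\{\text{constant functions with values in }[-1,1]\}.$$
Let $d_H$ denote Hamming distance. Two sign vectors are *neighbors* if they differ in one coordinate.

**LEMMA C.1.** *Let $F_\theta$, $\theta\in\{-1,1\}^M$, be distributions on $\mathcal E$. Suppose that all neighbors $\theta,\theta'$ satisfy*
$$J(\theta,\theta'):=\int_S\int_{-1}^1\Big\{\int K(y-g(w))\,d(F_\theta-F_{\theta'})(g)\Big\}^2dy\,dw\le\frac1{2n}.$$
*If $\|g_{F_\theta}-g_{F_{\theta'}}\|_2^2\ge a\,d_H(\theta,\theta')$ for all $\theta,\theta'$, then $R_n(\mathcal E^+)\ge Ma/64$. The same statement holds for the gradients and $R_n'$.*

**Proof of Lemma C.1.** Form a population as follows. With probability $1/2$, a firm's function is a constant drawn uniformly from $[-1,1]$. Otherwise it is a draw from $F_\theta$ plus an independent constant with density $K$. The mean function is $g_{F_\theta}/2$. Given the regressors, $y/x_s^r$ has density
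$$\tfrac14+\tfrac12\int K(\,\cdot-g(w))\,dF_\theta(g)\quad\text{on }[-1,1].$$
This density is at least $1/4$, so the chi-square divergence between neighbors is at most $J$ per observation. The Kullback–Leibler divergence between the two samples is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\theta\mathbb E_\theta d_H(\hat\theta,\theta)\ge M/4$ for every $\hat\theta$. Given an estimator, let $\hat\theta$ index a nearest candidate. By the triangle inequality, the loss is at least $a\,d_H(\hat\theta,\theta)/16$. ∎

The next construction localizes nearly orthogonal ridge functions, of the kind used by Siegel and Xu (2024), to thin plates. The constraint $b^2\le\lambda$ imposed later is the parabolic scaling of Candès and Donoho (2004).

Write $w=(z,w_d)$. Fix $\chi\in C_c^\infty((0,1)^{d-1})$, and let $\psi$ be the $(d+1)$th derivative of a function in $C_c^\infty((0,1))$. Normalize both to have unit $L^2$ norm. Given integers $\lambda\ge4$ and $1\le b\le\lambda$ and a constant $L\ge1$, list as $(a_i,o_i)$, $i=1,\dots,m$, all pairs with
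$$a_i\in(Lb/\lambda)\mathbb Z^{d-1}\cap\big[-\tfrac1{8d},\tfrac1{8d}\big]^{d-1},\qquad o_i\in\lambda^{-1}\mathbb Z\cap\big[\tfrac14,\tfrac12\big].$$
Let $B=b^{d-1}$ and $t_i(w)=w_d-a_i'z-o_i$. For $\nu\in\{0,\dots,b-1\}^{d-1}$, define
$$P_{i\nu}(w)=\chi(bz-\nu)\,\psi(\lambda t_i(w)).$$

**LEMMA C.2.** *The constant $L$ can be chosen, depending only on $d$, so that $c\lambda^d\le mB\le C\lambda^d$ and*
$$\Big\|\sum_{i,\nu}c_{i\nu}P_{i\nu}\Big\|_2^2\ge\frac1{2\lambda B}\sum_{i,\nu}c_{i\nu}^2\quad\text{for all real }c_{i\nu}.$$

**Proof of Lemma C.2.** For fixed $L$, the number of slopes is of order $(\lambda/b)^{d-1}$ and the number of intercepts is of order $\lambda$. This gives the first claim.

Functions with different $\nu$ have disjoint supports, and each support lies in $1/8\le w_d\le7/8$. Let $\Psi(u)=\int\psi(t)\psi(t+u)\,dt$. This function vanishes for $|u|\ge1$ and is the $(d+1)$th derivative of a smooth compactly supported function. If $a_i-a_{i'}=Lbk/\lambda$ with $k\in\mathbb Z^{d-1}$, a change of variables gives
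$$\lambda B\int P_{i\nu}P_{i'\nu}=\int\chi^2(y)\,\Psi\big(Lk'(y+\nu)+\lambda(o_i-o_{i'})\big)\,dy.$$

For $k=0$, this equals one if $i=i'$ and zero otherwise. For $k\ne0$, integrating by parts $d+1$ times in the direction of $k$ bounds its absolute value by $C(L|k|)^{-d-1}$. For given $i$, $\nu$, and $k$, it is nonzero for at most $CL|k|$ values of $o_{i'}$.

The off-diagonal entries in a row of the normalized Gram matrix therefore have absolute sum at most
$$CL^{-d}\sum_{k\in\mathbb Z^{d-1}\setminus\{0\}}|k|^{-d}.$$
The series converges, so this is at most $1/2$ for large $L$. All eigenvalues of the matrix are then at least $1/2$. ∎

**Proof of Theorem 5.1(i) and (ii).** *Step 1: the firms.* Let $\Phi(t)=\int_0^1|t-u|\,du$. This function is convex, $\Phi''=2$ on $(0,1)$, and $|\Phi(t)-|t||\le1/2$. For $b^2\le\lambda$ and signs $\theta_{i\nu}$, put
$$g_{i,\theta}(w)=c_1\Big\{|z|^2+\lambda^{-1}\Phi(\lambda t_i)+c_2\lambda^{-1}\sum_\nu\theta_{i\nu}P_{i\nu}(w)\Big\}.$$

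Use the affine coordinates $(z,\sqrt\lambda\,t_i)$. The first two terms in braces are convex, and their sum has Hessian $2I$ on the strip $0<\lambda t_i<1$. The last term is supported in that strip, and its second derivatives are bounded by
$$Cc_2\max(b^2/\lambda,\ b/\sqrt\lambda,\ 1)=Cc_2.$$
Thus $g_{i,\theta}$ is convex if $c_2$ is small. The expression in braces and its gradient in $w$ are bounded by $C$. We can therefore fix $c_1$ so that $g_{i,\theta}\in\mathcal C$, $|g_{i,\theta}|\le1/2$, and
$$\big\|g_{i,\theta}-c_1(|z|^2+|t_i|)\big\|_\infty\le1/(8\lambda).\tag{C.1}$$

*Step 2: the family.* Let $\bar B(\lambda)=(V/2)\log\lambda$ in case (i), and $\bar B(\lambda)=\lambda^\gamma$ in case (ii). Call $\lambda\ge4$ admissible if it is a power of two and $1\le\bar B(\lambda)\le\lambda^{(d-1)/2}$. All large powers of two are admissible. For such $\lambda$ take $b=\lfloor\bar B(\lambda)^{1/(d-1)}\rfloor$, so that $b^2\le\lambda$ and $c\bar B\le B\le\bar B$. Let $\mathcal E$ collect the functions $g_{i,\theta}$ for all admissible $\lambda$.

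Fix $\eta\le1$. By (C.1), the members with $\lambda\ge1/\eta$ are covered by $C\eta^{-d}$ balls of radius $\eta/4$. Each $\lambda$ contributes at most $m2^B$ functions, so the remaining members number at most $C\eta^{-d}2^{\bar B(1/\eta)}$.

Discretizing the added constants gives a cover of $\mathcal E^+$ by at most $C\eta^{-d-1}2^{\bar B(1/\eta)}$ closed balls of radius $\eta/2$. Choosing a member of $\mathcal E^+$ from each ball that meets it gives an $\eta$-net. Hence the entropy of $\mathcal E^+$ satisfies
$$H(\eta)\le\bar B(1/\eta)+C_0\log(e/\eta).$$
In case (i), $\mathcal E^+$ has type 0 with constant $V$ provided that $V\ge V_0=2C_0$. In case (ii), it has type $\gamma$.

*Step 3: the function.* Fix an admissible $\lambda$, and let $F_\theta$ be uniform on $g_{1,\theta},\dots,g_{m,\theta}$. There are $M=mB$ signs, and
$$g_{F_\theta}-g_{F_{\theta'}}=\frac{c_1c_2}{m\lambda}\sum_{i,\nu}(\theta_{i\nu}-\theta'_{i\nu})P_{i\nu}.$$
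Put $\rho^2=(m^2\lambda^3B)^{-1}$, which is of order $B\lambda^{-2d-3}$. By Lemma C.2, the squared norm of this difference is at least $c\rho^2d_H(\theta,\theta')$.

Changing one sign changes one firm, of mass $1/m$, by $\pm2c_1c_2P_{i\nu}/\lambda$. Because $K$ is Lipschitz and $\|P_{i\nu}\|_2^2=1/(\lambda B)$, neighbors satisfy $J\le C\rho^2$.

Let $\lambda$ be the smallest power of two above $C_1(nV\log n)^{1/(2d+3)}$ in case (i), and above $C_1n^{1/(2d+3-\gamma)}$ in case (ii). In case (i), $c\log n\le\log\lambda\le\log n$ for large $n$, so $B$ is of order $V\log n$. For a sufficiently large constant $C_1$ and all large $n$, we then have $J\le1/(2n)$ and $\rho^2\ge c/n$. Lemma C.1 gives $R_n\ge c\lambda^d/n$, as claimed.

*Step 4: the gradient.* Now let $F_\theta$ be the point mass at $g_{1,\theta}$, so that $M=B$. Neighbors satisfy $J\le C/(\lambda^3B)$. The derivatives of $\lambda^{-1}P_{1\nu}$ with respect to $w_d$ have disjoint supports and squared norm $(\lambda B)^{-1}\int(\psi')^2$. Lemma C.1 therefore gives $R_n'\ge c/\lambda$ whenever $\lambda^3B\ge Cn$.

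Take $\lambda$ to be the smallest power of two above $C_1\{n/(V\log n)\}^{1/3}$ in case (i), and above $C_1n^{1/(3+\gamma)}$ in case (ii), with $C_1$ large. ∎

**Proof of Theorem 5.1(iii).** Let $\lambda$ be a power of two, and let $B$ be the largest power of two not exceeding $\lambda^{2\gamma}$. Then $m=\lambda^d/B$ is also a power of two, so there is an $m\times m$ matrix $(h_{il})$ with entries $\pm1$ and orthogonal rows.

Divide $S$ into $\lambda^d$ equal cubes, and label their lower corners $w_{l\nu}$, with $l\le m$ and $\nu\le B$. Fix $\chi_0\in C_c^\infty((0,1)^d)$ of unit $L^2$ norm, and redefine
$$P_{i\nu}(w)=\sum_lh_{il}\,\chi_0(\lambda(w-w_{l\nu})),\qquad g_{i,\theta}(w)=c_1\Big\{|w|^2+c_2\lambda^{-2}\sum_\nu\theta_{i\nu}P_{i\nu}(w)\Big\}.$$
The $P_{i\nu}$ are orthogonal, with squared norm $1/B$. The second derivatives of the last term in braces are bounded by $Cc_2$. For small $c_1$ and $c_2$, each $g_{i,\theta}$ therefore lies in $\mathcal C$, is bounded by $1/2$, and is within $1/(4\lambda^2)$ of $c_1|w|^2$.

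Let $\mathcal E$ collect these functions over all $\lambda$. Those with $\lambda^2\ge1/\eta$ lie in one ball of radius $\eta/4$. The others number at most $C\eta^{-d/2}2^{\eta^{-\gamma}}$. As before, $\mathcal E^+$ has type $\gamma$.

Step 3 now applies with $M=\lambda^d$ and $\rho^2=(m^2\lambda^4B)^{-1}$, which is of order $\lambda^{2\gamma-2d-4}$. Taking $\lambda$ to be the smallest power of two above $C_1n^{1/(2d+4-2\gamma)}$ gives $R_n\ge c\lambda^d/n$. ∎

**Proof of Theorem 5.2.** Use the construction of Lemma C.2 with $b=B=1$, so that $m$ is of order $\lambda^d$. For $\theta\in\{-1,1\}^m$, draw $i$ uniformly from $\{1,\dots,m\}$. Then draw $U$ from the density $1+c_2\theta_i\psi''/2$ on $[0,1]$, where $c_2$ is small. Let $F_\theta$ be the distribution of the function $c_1|t_i(w)-U/\lambda|$.

For small $c_1$, these functions form a set $\mathcal E$ with $\mathcal E^+\subset\mathcal G_2\subset\mathcal G_q$. Because $\int|t-u|\psi''(u)\,du=2\psi(t)$,
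$$g_{F_\theta}=\frac{c_1}{m\lambda}\sum_i\{\Phi(\lambda t_i)+c_2\theta_i\psi(\lambda t_i)\}.$$
Multiply $g_{F_\theta}-g_{F_{\theta'}}$ by the bounded function $\chi(z)$ and apply Lemma C.2. This gives
$$\|g_{F_\theta}-g_{F_{\theta'}}\|_2^2\ge c\rho^2d_H(\theta,\theta'),\qquad\text{where }\ \rho^2=(m^2\lambda^3)^{-1}.$$

For neighbors that differ in coordinate $i$, the inner integral in $J$ equals
$$\pm\frac{c_2}m\int_0^1K\big(y-c_1|t_i-u/\lambda|\big)\psi''(u)\,du.$$
Because $\int\psi''=0$ and $K$ is Lipschitz, its absolute value is at most $C/(m\lambda)$ everywhere. Outside the strip $0\le\lambda t_i\le1$, the factor involving $K$ is smooth in $u$, and two integrations by parts improve the bound to $C/(m\lambda^2)$. The strip has volume $1/\lambda$, so $J\le C\rho^2$. Lemma C.1 with $\lambda=\lceil C_1n^{1/(2d+3)}\rceil$ gives the bound on $R_n$.

For the gradient, always take $i=1$, so that $M=1$. The same calculation gives $J\le C\lambda^{-3}$, and the squared distance between the two gradients is at least $c/\lambda$. Lemma C.1 with $\lambda=\lceil C_1n^{1/3}\rceil$ gives the bound on $R_n'$. ∎
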